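# How Many Space-Filling Curves Do Private Range Queries Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-dimensional algorithm for private range queries can be applied to spatial data by listing the cells along a space-filling curve, as DAWA does with the Hilbert curve. We determine how much can be gained from better curves and from more of them. We consider mechanisms that add Laplace noise to scaled interval counts along $k\le\log N$ arbitrary orderings of an $N\times N$ grid. Their optimal mean squared error on rectangles is $N^{1/k}/\epsilon^2$, up to polylogarithmic factors.

For fixed strategies with unbiased linear inference, the lower bound holds on every database. If orderings and measurements are chosen adaptively and inference is arbitrary, it holds on some real-valued database. In fixed dimension $d\ge2$ the exponent is $\Theta(k^{-1/(d-1)})$, so such mechanisms need on the order of $(\log N/\log\log N)^{d-1}$ orderings to reach polylogarithmic error.

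## 1. Introduction

The DAWA algorithm of Li, Hay, Miklau and Wang [1] answers one-dimensional range queries under $\epsilon$-differential privacy. It partitions the domain into buckets, measures a scaled hierarchy of intervals, and applies least squares. For spatial data it first orders the cells along a Hilbert curve. In the experiments of [1] this matched or beat methods designed for two dimensions, and the authors ask for extensions to further workloads.

Such a reduction lets every advance in one dimension be reused. Its weakness is that a curve cuts a typical rectangle of an $N\times N$ grid into about $N$ pieces. The natural repair is to use several curves and combine their measurements. For proximity problems this works very well: in fixed dimension and at fixed accuracy, a constant number of orderings suffices [2].

To decide whether it works for range queries, it is not enough to count pieces. Least squares subtracts measurements and averages them with real weights. It can therefore estimate a rectangle well even when the rectangle is not a union of few intervals. The orderings also need not respect the geometry of the grid.

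**Contributions.** First, we find the exact exponent in two dimensions. With Laplace measurements of intervals along $k\le\log N$ curves, the optimal mean squared error is $N^{1/k}/\epsilon^2$ up to polylogarithmic factors. The lower bound allows any orderings and any scalings, and it covers any forest of $k$ partition trees. On real-valued databases it also allows adaptive choices and nonlinear inference.

Second, we show that in dimension $d$ the exponent is $\Theta(k^{-1/(d-1)})$. This gives the order of the number of curves needed for polylogarithmic error.

Third, we treat reductions that use a one-dimensional algorithm only through its error guarantee. For any $k\le\log N$ curves in the plane, there are two integer databases that are close on every interval of every curve, yet further apart on some rectangle by a factor $N^{1/k}/\mathrm{polylog}\,N$. This exponent is also exact.

These results are asymptotic, and they limit a method rather than all private mechanisms. Multidimensional wavelets achieve polylogarithmic error [3].

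### Proof Overview

**Step 1: From mechanisms to a norm.** The curves define a norm on perturbations of the database. We show that no run of the mechanism detects a perturbation of small norm. The error is then bounded below in terms of the dual norms of Haar functions.

**Step 2: Approximation by $k$ partitions.** In two dimensions, small dual norms would let a random sum of Haar functions be approximated by a sum of $k$ piecewise constant functions. An encoding argument shows that this needs about $N^{1+1/k}$ pieces.

**Step 3: Finding an unserved shape.** In higher dimensions we find a box shape that overlaps little with all short intervals on many cells. Long intervals are few, so linear constraints cancel them.

**Example 1.** Let $\log N$ be even. The Hilbert curve is built from squares and cuts one row of the grid into $\Theta(N)$ intervals. Take instead two curves, built from rectangles of aspect ratios $\sqrt N:1$ and $1:\sqrt N$. Every dyadic rectangle is then a union of at most $\sqrt N$ intervals of one of them. Our lower bound shows that no pair of orderings improves the resulting exponent $1/2$, even with least squares.

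Sec. 2 fixes notation. Sec. 3 states the main results and proves the upper bounds. Secs. 4–6 carry out the three steps, and Sec. 7 treats black-box reductions. Sec. 8 discusses related work and Sec. 9 concludes.

## 2. Background

### 2.1 Databases, Queries and Curves

Fix $d\ge2$. The domain is $\{1,\dots,N\}^d$ and has $n=N^d$ cells, where $N$ is a power of two that is large in terms of $d$. Logarithms are binary, and hidden constants depend only on $d$.

A *database* $x$ assigns a nonnegative number to each cell. We say whether its entries are integers or reals when this matters. For a vector $z$ and a set $S$ of cells, $z(S)$ is the sum of $z$ over $S$.

The workload consists of all axis-parallel boxes, which we identify with their indicator vectors. The *error* of a mechanism on $x$ is its expected squared error, averaged over all boxes. A dyadic box has *shape* $p=(p_1,\dots,p_d)$ if its side lengths are $2^{p_1},\dots,2^{p_d}$.

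A *curve* is any linear ordering of the cells, and an *interval* is a set of consecutive cells. For $0\le s\le\log n$, cutting a curve into runs of $2^s$ cells gives its *blocks* of size $2^s$. Every interval is a disjoint union of at most $2\log n$ blocks. The nodes of a partition tree, such as a quadtree or a kd-tree, are intervals of its depth-first order.

**Definition 1 (Simple query).** A vector $a$ is *simple* along a curve if, for every $t>0$, each of the sets $\{u:a(u)>t\}$ and $\{u:a(u)<-t\}$ is an interval, possibly empty.

Scaled intervals [1, 4] are simple. So are one-dimensional Haar wavelets [3] and the rows of the square-root factorization of prefix sums [5].

### 2.2 Private Mechanisms

**Definition 2 ($k$-curve mechanism).** A *$k$-curve mechanism* accesses $x$ only through finitely many measurements
$$y_e=\langle a_e,x\rangle+\mathrm{Laplace}(1/\epsilon),$$
with independent noise. Each nonzero vector $a_e$ may depend on earlier answers and on random coins. Every run must satisfy two conditions:

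1. $\sum_e|a_e(u)|\le1$ for every cell $u$.
2. There are $k$ curves such that each $a_e$ is simple along one of them.

The output is any function of the answers and the coins. A *$k$-curve strategy* is a $k$-curve mechanism whose measurements are fixed and whose estimates are linear and unbiased.

By the first condition, adding a record changes the density of a run by a factor of at most $e^\epsilon$. Hence the mechanism is $\epsilon$-differentially private [6]. Strategies are instances of the matrix mechanism [7], with any unbiased linear inference. Their error does not depend on $x$.

### 2.3 Two Standard Facts

**Fact 1 ([8, 9]).** Let $f_1,\dots,f_r$ be affine functions on $\mathbb R^D$, with $r\ge D\ge1$. The vector $(\mathbf 1[f_1>0],\dots,\mathbf 1[f_r>0])$ takes at most $(er/D)^D$ values.

**Fact 2 (Beck and Fiala [10]).** Suppose each cell belongs to at most $t$ sets of a family. Then any real vector can be rounded to an integer vector so that its sum over each set changes by at most $2t$.

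## 3. The Error Achievable with $k$ Curves

### 3.1 Main results

**Theorem 1.** Let $d=2$, $1\le k\le\log N$ and $\epsilon>0$. Every $k$-curve mechanism has error
$$\Omega\!\left(\frac{N^{1/k}}{\epsilon^2\log^{11}N}\right)$$
on some real-valued database, and every $k$-curve strategy has this error on every database. Some $k$-curve strategy has error $O(k^2N^{1/k}\log^4N/\epsilon^2)$.

**Theorem 2.** Let $d\ge2$, $1\le k\le\log^{d-1}N$ and $\epsilon>0$, and put $\theta=k^{-1/(d-1)}$. Every $k$-curve mechanism has error at least
$$\frac{N^{\theta/(24d)}}{\epsilon^2\log^{O(d)}N}$$
on some real-valued database, and every $k$-curve strategy has this error on every database. Some $k$-curve strategy has error at most $N^{4d\theta}\log^{O(d)}N/\epsilon^2$.

Taking logarithms in Theorem 2 gives the number of curves required.

**Corollary 1.** Fix $d\ge2$ and $C>0$. A $k$-curve mechanism with error at most $\log^CN/\epsilon^2$ on all real-valued databases has
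$$k\ge c\,(\log N/\log\log N)^{d-1},$$
where $c>0$ depends only on $C$ and $d$. Conversely, $\lceil(\log N/\log\log N)^{d-1}\rceil$ curves suffice for error $\log^{O(d)}N/\epsilon^2$.

*Remark.* The bounds apply to DAWA on integer data, despite its data-dependent first stage. Let the entries of $x$ be distinct multiples of an integer $T$. Every bucket with two or more cells then has deviation at least $T$. As $T\to\infty$, the first stage returns singleton buckets with probability tending to one, and the second stage is then a one-curve strategy. The same holds, with a $k$-curve strategy, for $k$ runs of DAWA that share the budget and are combined by a fixed unbiased linear rule.

### 3.2 The upper bounds

We use tilings with different aspect ratios, a construction from the theory of indexing [11].

**Proposition 1.** There are $k$ curves and a family of their intervals with two properties. Each cell lies in at most $k(d\log N+1)$ members of the family. Each box is a disjoint union of $O(N^{4d\theta}\log^dN)$ members, and of $O(N^{1/k}\log^2N)$ members when $d=2$.

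*Proof.* Let $g=\lfloor k^{1/(d-1)}\rfloor\ge1/(2\theta)$ and $\rho=\lceil(\log N)/g\rceil$. Choose $g$ integers such that every integer in $[-\log N,\log N]$ is within $\rho$ of one of them. An *offset* is a vector $o$ whose first $d-1$ entries are among these integers and whose last entry is zero. There are at most $k$ offsets.

Given $o$, consider the vectors $o+\tau\mathbf 1$ for $\tau\in\mathbb Z$, with entries clipped to $[0,\log N]$. They form a monotone chain of at most $d\log N+1$ shapes. The dyadic boxes of these shapes form a partition tree, so they are intervals of one curve. Put all of them in the family.

Given a shape $p$, choose $o$ with $|p_j-p_d-o_j|\le\rho$ for all $j$, and let $\tau=\min_j(p_j-o_j)$. The corresponding chain shape $p'$ satisfies $p'\le p$ and $\|p-p'\|_1\le2(d-1)\rho$. When $d=2$ it satisfies $\|p-p'\|_1\le\rho$.

A dyadic box of shape $p$ is thus a disjoint union of $2^{\|p-p'\|_1}$ members. Every box is a disjoint union of at most $(2\log N)^d$ dyadic boxes. ∎

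Measure each member with scaling $1/(k(d\log N+1))$, and answer each box by summing the estimates of its pieces. Each piece has variance $O(k^2\log^2N/\epsilon^2)$. This proves the upper bounds in Theorems 1 and 2.

## 4. From Mechanisms to a Norm

### 4.1 The block norm

Given $k$ curves, define
$$\|z\|_{\mathcal B}^2=\sum_{i=1}^k\ \sum_{I\text{ a block of curve }i}z(I)^2,\qquad \|q\|_*=\max_{z\ne0}\frac{\langle q,z\rangle}{\|z\|_{\mathcal B}}.$$
Let $\Phi$ be the average of $\|q\|_*^2$ over all boxes $q$, and let $\Phi_k$ be the minimum of $\Phi$ over all choices of $k$ curves. Taking $z$ to be one cell of $q$ gives
$$\Phi_k\ge\frac1{k(\log n+1)}.\tag{1}$$

**Lemma 1.** On every run of a $k$-curve mechanism, the curves of that run satisfy
$$\sum_e\frac{\langle a_e,z\rangle^2}{\|a_e\|_\infty}\le4\log n\cdot\|z\|_{\mathcal B}^2\qquad\text{for all }z.$$

*Proof.* We have
$$\langle a_e,z\rangle=\int_0^{\|a_e\|_\infty}\big(z(\{a_e>t\})-z(\{a_e<-t\})\big)\,dt.$$
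Split the two intervals in the integrand into a family $\mathcal I(e,t)$ of at most $4\log n$ disjoint blocks. By Cauchy–Schwarz,
$$\frac{\langle a_e,z\rangle^2}{\|a_e\|_\infty}\le4\log n\int_0^\infty\sum_{I\in\mathcal I(e,t)}z(I)^2\,dt.$$
Fix a block $I$ and a cell $u\in I$. Then $I\in\mathcal I(e,t)$ only if $t<|a_e(u)|$. After integrating and summing over $e$, the weight of $z(I)^2$ is at most $\sum_e|a_e(u)|\le1$. ∎

The curves may depend on the answers, so we next argue separately for each run, using the posterior distribution of the database.

**Proposition 2.** Every $k$-curve mechanism has error at least $\Phi_k/(512\,\epsilon^2\log n)$ on some real-valued database.

*Proof.* For each choice of $k$ curves and each box $q$, fix $z$ with
$$\|z\|_{\mathcal B}=\frac1{4\epsilon\sqrt{\log n}},\qquad\langle q,z\rangle=\delta_q:=\frac{\|q\|_*}{4\epsilon\sqrt{\log n}}.$$
There are finitely many such vectors. Choose $\kappa\in(0,\epsilon]$ with $4\kappa\|z\|_1\le1$ for all of them.

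Draw $x\in\mathbb R^n$ with density proportional to $\exp(-\kappa\|x-T\mathbf 1\|_1)$, where $T$ is chosen below. Run the mechanism on $x$; its measurements make sense even if $x$ has negative entries. Conditioning on its coins and answers fixes the vectors $a_e$ and the curves. The posterior $\mu$ has density proportional to $e^{-\psi}$, where
$$\psi(x)=\kappa\|x-T\mathbf 1\|_1+\epsilon\sum_e|y_e-\langle a_e,x\rangle|.$$

The function $\psi$ is $2\epsilon$-Lipschitz in each coordinate. A probability density on $\mathbb R$ whose natural logarithm is $2\epsilon$-Lipschitz is bounded by $\epsilon$. Condition on all coordinates except one where $|a_e|$ is largest. This shows that under $\mu$, the density of $\langle a_e,x\rangle$ is at most $\epsilon/\|a_e\|_\infty$.

The function $r\mapsto|r+t|+|r-t|-2|r|$ is nonnegative and has integral $2t^2$. Therefore Lemma 1 gives
$$\mathbb E_\mu\big[\psi(x+z)+\psi(x-z)-2\psi(x)\big]\le2\kappa\|z\|_1+2\epsilon^2\sum_e\frac{\langle a_e,z\rangle^2}{\|a_e\|_\infty}\le1.$$
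The left side is the sum of the Kullback–Leibler divergences from $\mu$ to its translates by $z$ and $-z$. One of them is at most $1/2$. By Pinsker's inequality, $\mu$ is within total variation distance $1/2$ of that translate, and hence of both.

Let $A$ be the set of $x$ for which the mechanism's answer to $q$ errs by less than $\delta_q/2$. The sets $A$ and $A+z$ are disjoint, and their measures differ by at most $1/2$. So $\mu(A)\le3/4$.

Truncate the squared error of each $q$ at $\delta_q^2/4$ and average over $q$. We have shown that this loss has expectation at least $\Phi_k/(256\,\epsilon^2\log n)$. It is also bounded independently of $T$. For large $T$, vectors $x$ with a negative entry therefore contribute at most half of this lower bound. Some nonnegative $x$ has the claimed error. ∎

### 4.2 Reduction to Haar functions

Write $K=N/4=2^L$. A *window* is a translate of $\{1,\dots,K\}^d$ inside the domain, with its own dyadic boxes.

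Let $R$ be a dyadic box of a window with all sides of length at least two. Its Haar function $h_R$ is zero outside $R$. On $R$ it is a product over coordinates, each factor being $+1$ on the lower half and $-1$ on the upper half.

**Lemma 2.** Fix the curves and a nonempty family of such boxes of $\{1,\dots,K\}^d$. In some window, the average of $\|h_R\|_*^2$ over the translated family is at most $256^d\Phi$.

*Proof.* Translate by a uniform vector in $\{K+1,\dots,2K\}^d$, and independently draw $r$ uniformly from $\{1,\dots,K\}^d$. In coordinate $j$, a Haar function can be written as
$$\mathbf 1_{(a,b]}-\mathbf 1_{(b,c]}=2\cdot\mathbf 1_{[r_j,b]}-\mathbf 1_{[r_j,a]}-\mathbf 1_{[r_j,c]}.$$
Thus $h_R$ is a combination of boxes whose coefficients have absolute sum $4^d$.

Each of these boxes is uniform over $K^{2d}$ possibilities, and there are at most $16^dK^{2d}$ boxes in all. Its expected squared dual norm is therefore at most $16^d\Phi$. The triangle inequality gives $\mathbb E\|h_R\|_*^2\le256^d\Phi$. Now average over $R$. ∎

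## 5. The Exact Exponent in Two Dimensions

### 5.1 Approximation by $k$ partitions

Identify the cells of a window $\Omega$ with pairs $(X,Y)$ of $L$-bit strings. For $1\le\ell\le L$, let $R_\ell(X,Y)$ be the rectangle of cells that share the first $L-\ell$ bits of $X$ and the first $\ell-1$ bits of $Y$. We say it has *level* $\ell$. On this rectangle the Haar function equals $(-1)^{X_{L-\ell+1}+Y_\ell}$.

Each level has $K/2$ rectangles. Let $\mathcal H$ be the set of all $LK/2$ of them. For $\sigma\in\{\pm1\}^{\mathcal H}$, define
$$F_\sigma=\sum_{R\in\mathcal H}\sigma_Rh_R.$$
This function takes values in $\{-L,-L+2,\dots,L\}$.

Suppose that cells $u$ and $u'$ have the same $X$, and that their strings $Y$ first differ at bit $\ell$. Their terms agree at all levels below $\ell$. With $R=R_\ell(u)$, we get
$$F_\sigma(u)-F_\sigma(u')=2\sigma_Rh_R(u)+(\text{terms of levels above }\ell).\tag{2}$$

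The next lemma is the core of the proof. It assumes nothing about the geometry of the parts or the size of the coefficients.

**Lemma 3.** Let $M$ be an integer with $K\le M\le10^{-4}K^{1+1/k}/L^4$, and let $\eta=1/(20L^4)$. Take $k$ partitions of $\Omega$, each with at most $M$ parts, and let $V$ be the span of the indicators of all parts. For at least half of all $\sigma$, every $g\in V$ satisfies $|F_\sigma-g|\ge1$ on more than $\eta K^2$ cells.

*Proof.* Suppose not. Then a set $\mathcal E$ containing more than half of all $\sigma$ has the following property. For each $\sigma\in\mathcal E$ there is $g_\sigma\in V$ with $|F_\sigma-g_\sigma|<1$ outside a set $Z_\sigma$ of at most $\eta K^2$ cells.

We will find a few parts whose coefficients determine too many signs. Put
$$m=\lfloor K/(2L)\rfloor\ge K/(4L),\qquad j=L-k\log(eM/m).$$
The hypothesis on $M$ implies $k\le L$ and $j\ge3$.

*Sampling parts.* Draw independent uniform cells $u^t=(X^t,Y^t)$ for $1\le t\le m$. Call a part *sampled* if it contains one of them. Let $\Gamma$ record $X^1,\dots,X^m$ and the set of sampled parts of each partition.

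Each of these $k$ sets has at most $(eM/m)^m$ possible values. Hence $H(Y^1,\dots,Y^m\mid\Gamma)\ge mj$. By subadditivity and the chain rule,
$$\sum_{t,\ell}H(Y^t_\ell\mid\Gamma,Y^t_{<\ell})\ge mj.$$

Call $(t,\ell)$ *open* if, given $\Gamma$ and $Y^t_{<\ell}$, both values of $Y^t_\ell$ have probability at least $1/(4L^2)$. A bit that takes one of its values with probability $p$ has entropy at most $2\sqrt p$. So a pair that is not open contributes at most $1/L$, and an open pair contributes at most $1$. The expected number of open pairs is therefore at least $m(j-1)$.

*Choosing partners.* For each open $(t,\ell)$, draw a *partner* from the conditional law of $u^t$ given $\Gamma$, the same prefix $Y^t_{<\ell}$, and the opposite value of bit $\ell$. Then (2) applies to $u^t$ and its partner. The partner is a possible value of $u^t$ given $\Gamma$, so all $k$ parts containing it are sampled.

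The opposite bit has conditional probability at least $1/(4L^2)$. Hence, for every fixed set $Z$ of cells,
$$\Pr[(t,\ell)\text{ is open and its partner lies in }Z]\le4L^2|Z|/K^2.\tag{3}$$

*Fixing an outcome.* Call an open pair *usable* if $R_\ell(u^t)$ contains no $u^{t'}$ with $t'\ne t$. In expectation this excludes at most $mL\cdot2m/K\le m$ pairs. The number $U$ of usable pairs thus has mean at least $m(j-2)$. Since $U\le mL$,
$$\Pr[U\ge m(j-3)]\ge1/L.$$

For $\sigma\in\mathcal E$, call a usable pair *spoiled* if $u^t$ or its partner lies in $Z_\sigma$. By (3), the expected number of spoiled pairs is at most $mL\eta(1+4L^2)\le m/(4L)$. So more than $m$ pairs are spoiled with probability at most $1/(4L)$. Conditioned on $U\ge m(j-3)$, this probability is at most $1/4$.

We can therefore fix the samples and partners so that $U\ge m(j-3)$ and at least three quarters of the $\sigma\in\mathcal E$ have at most $m$ spoiled pairs. These $\sigma$ form a set $\mathcal E'$ of size at least $\frac38\,2^{|\mathcal H|}$.

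*Encoding.* The usable pairs give $U$ distinct rectangles $R_\ell(u^t)$. Describe $\sigma\in\mathcal E'$ by three items.

1. The signs of all other rectangles. There are $2^{|\mathcal H|-U}$ possibilities.
2. The spoiled pairs and the signs of their rectangles. There are at most $(2eL)^m$ possibilities.
3. The bits $\mathbf 1[g_\sigma(u)>\tau]$, for all samples and partners $u$ and all $\tau\in\{-L+1,-L+3,\dots,L-1\}$.

The third item has at most $2mL^2$ bits. Each tests an affine function of the coefficients of the sampled parts, and at most $km$ parts are sampled. By Fact 1, this item has at most $(2eL^2)^{km}$ possibilities.

The description determines $\sigma$. For each unspoiled pair, the third item gives the exact values of $F_\sigma$ at both cells. Equation (2) then recovers the missing signs, in order of decreasing level.

It follows that $\frac38\,2^U\le(2eL)^m(2eL^2)^{km}$, and hence $2^j\le116L(2eL^2)^k$. By the definition of $j$,
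$$K^{1/k}=2^{j/k}\,\frac{eM}m\le116L\cdot2eL^2\cdot\frac{4eLM}K<\frac{10^4L^4M}K.$$
This contradicts the hypothesis on $M$. ∎

### 5.2 Proof of Theorem 1

By Proposition 2, it suffices to show that $\Phi=\Omega(N^{1/k}/\log^{10}N)$ for any $k$ curves.

Let $M=\lfloor10^{-4}K^{1+1/k}/L^4\rfloor$. If $M<K$, then $N^{1/k}=O(L^4)$ and (1) suffices. Otherwise let $s$ be the least integer with $n/2^s\le M$, so that
$$2^s=O(L^4K^{1-1/k}).\tag{4}$$

Take the window $\Omega$ that Lemma 2 gives for $\mathcal H$. The blocks of size $2^s$ induce $k$ partitions of $\Omega$, each with at most $M$ parts. Let $V$ be their span, and let $P$ be the orthogonal projection of $\mathbb R^\Omega$ onto $V^\perp$. For uniform $\sigma$, Lemma 3 gives
$$\sum_{R\in\mathcal H}\|Ph_R\|_2^2=\mathbb E\|PF_\sigma\|_2^2\ge\eta K^2/2.$$

Extend $z\in V^\perp$ by zero outside $\Omega$. It sums to zero on every block of size at least $2^s$. Applying Cauchy–Schwarz to the smaller blocks gives $\|z\|_{\mathcal B}^2\le k2^s\|z\|_2^2$.

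Taking $z=Ph_R$ yields $\|h_R\|_*^2\ge\|Ph_R\|_2^2/(k2^s)$. Averaging over $\mathcal H$ and using (4),
$$256^2\,\Phi\ge\frac{\eta K}{Lk2^s}=\Omega\!\left(\frac{K^{1/k}}{kL^9}\right).$$
Since $k\le\log N$, this is the required bound. ∎

## 6. Higher Dimensions

Here we use the size of the block sums directly. We first find a shape that overlaps little with all small blocks, and then cancel the large blocks.

*Proof of Theorem 2.* Let
$$g=\lceil(2k)^{1/(d-1)}\rceil\le3/\theta,\qquad\Delta=\lfloor L/(4dg)\rfloor.$$
We show that any $k$ curves satisfy
$$\Phi=\Omega\!\left(\frac{2^{\Delta/2}}{k^4\log n}\right).\tag{5}$$
Since $2^{\Delta/2}=\Omega(N^{\theta/(24d)})$, Proposition 2 then gives the theorem. If $\Delta=0$, (5) follows from (1), so assume $\Delta\ge1$.

*Separated shapes.* For $t\in\{0,\dots,g-1\}^{d-1}$, define a shape by
$$p_j=\lfloor L/2\rfloor+\Delta t_j\quad(j<d),\qquad p_d=\lfloor L/2\rfloor-\Delta\sum_{j<d}t_j.$$
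All entries lie in $[1,L]$. Keep $2k$ of these shapes. Their boxes all have volume $v=2^{d\lfloor L/2\rfloor}$, and boxes of different shapes share at most $2^{-\Delta}v$ cells.

Apply Lemma 2 to all dyadic boxes of these shapes. In the resulting window $\Omega$, the average of $\|h_R\|_*^2$ over the boxes of any one shape is $O(k\Phi)$.

*An unserved shape.* Let $\lambda$ be the least power of two that is at least $4^{d+2}k$. For large $N$ we have $\lambda v\le n$. Call the blocks of size $\lambda v$ *reference blocks*, and put
$$B=\left(\frac{2^\Delta}{8\cdot4^dk^3\lambda}\right)^{1/2}=\Omega(2^{\Delta/2}/k^2).$$
Given a cell $u\in\Omega$, a curve and a shape, consider the reference block and the box that contain $u$. Call $u$ *heavy* for this curve and shape if the two share more than $v/B$ cells.

A reference block shares more than $v/B$ cells with at most $\lambda B$ boxes of each shape. It therefore contains at most $(\lambda B)^22^{-\Delta}v$ cells that are heavy for its curve and for two given shapes. Sum over the $kn/(\lambda v)$ reference blocks and over pairs of shapes. The number of cells that are heavy for two shapes on the same curve is at most
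$$4k^3n\lambda B^22^{-\Delta}=K^d/2.$$

Each remaining cell is heavy for at most $k$ of the $2k$ shapes, counting all curves. So for some shape, the set $G$ of cells that are heavy on no curve has size at least $K^d/4$.

Let $\mathcal R$ consist of the boxes $R$ of this shape with $|R\cap G|\ge v/8$. At least one eighth of the boxes qualify, so $|\mathcal R|\ge K^d/(8v)$.

Put $z_R=h_R\mathbf 1_G$. If a block $I$ of size less than $\lambda v$ meets $R\cap G$, then $|I\cap R|\le v/B$, because $I$ lies in a reference block. Summing over curves and block sizes gives
$$\sum_{|I|<\lambda v}z_R(I)^2\le k\log n\cdot v^2/B.\tag{6}$$

*Cancelling the large blocks.* Consider the vectors $c\in\mathbb R^{\mathcal R}$ for which $z=\sum_Rc_Rz_R$ sums to zero on every reference block. They form a subspace of codimension at most $kn/(\lambda v)\le|\mathcal R|/2$.

Let $c$ be a standard Gaussian vector in this subspace, and let $F=\sum_Rc_Rh_R$. The covariance of $c$ is an orthogonal projection, so it is at most the identity. The vector $z$ sums to zero on every block of size at least $\lambda v$. With (6), this gives
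$$\mathbb E\|z\|_{\mathcal B}^2\le|\mathcal R|\,k\log n\cdot\frac{v^2}B,\qquad\mathbb E\|F\|_*^2\le\sum_{R\in\mathcal R}\|h_R\|_*^2.$$
The boxes of $\mathcal R$ are disjoint, so
$$\mathbb E\langle F,z\rangle=\sum_{R\in\mathcal R}|R\cap G|\,\mathbb Ec_R^2\ge\frac{v|\mathcal R|}{16}.$$

Now use $\langle F,z\rangle\le\|F\|_*\|z\|_{\mathcal B}$ and Cauchy–Schwarz to obtain
$$\frac1{|\mathcal R|}\sum_{R\in\mathcal R}\|h_R\|_*^2\ge\frac B{256\,k\log n}.$$
The left side is $O(k\Phi)$, which proves (5). ∎

## 7. Black-Box Reductions

A one-dimensional algorithm need not be built from Laplace measurements. Suppose we know only that it answers every interval to within $\alpha$. The next theorem limits what can be deduced from this guarantee on $k$ fixed curves.

**Theorem 3.** Let $1\le k\le\log^{d-1}N$ and $\alpha\ge24k\log^2n$. For any $k$ curves, there are two integer databases that differ by at most $\alpha$ on every interval of every curve, but differ on some box by

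- $\Omega(\alpha N^{1/k}/\log^9N)$ when $d=2$;
- at least $\alpha N^{\theta/(48d)}/\log^{O(d)}N$ for general $d$, where $\theta=k^{-1/(d-1)}$.

The exact interval counts of either database are $\alpha$-accurate for both. Any estimate of that box computed from these counts errs by at least half the stated amount on one of the two. By Proposition 1, the exponent is exact for $d=2$, and it has the right order for every fixed $d$.

*Proof.* We first find a real vector $z$ whose interval sums have absolute value at most $1$, and a box $q$ for which $\Lambda=z(q)$ is large. A single cell achieves $\Lambda=1$, so we may assume $\Lambda\ge1$.

For general $d$, some box $q$ has $\|q\|_*\ge\sqrt\Phi$. A vector with $\|z\|_{\mathcal B}=1/(2\log n)$ has interval sums of absolute value at most $1$. So we can achieve $\Lambda\ge\sqrt\Phi/(2\log n)$, and (5) applies.

For $d=2$, take $M$, $s$ and $V$ from Sec. 5.2. If $M<K$, then $\Lambda=1$ suffices. Otherwise Lemma 3 gives some $F_\sigma$ at $\ell_1$ distance at least $\eta K^2$ from $V$. By duality, there is $w\in V^\perp$ with $\|w\|_\infty\le1$ and $\langle w,F_\sigma\rangle\ge\eta K^2$.

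Some $R\in\mathcal H$ then has $|\langle w,h_R\rangle|\ge2\eta K/L$, so one of its four quadrants $q$ has $|w(q)|\ge\eta K/(2L)$. An interval consists of whole blocks of size $2^s$ and at most two partial ones. Its $w$-sum therefore has absolute value at most $2^{s+1}$. By (4), the vector $z=\pm w/2^{s+1}$ achieves $\Lambda=\Omega(N^{1/k}/\log^9N)$.

Finally, apply Fact 2 to $\alpha z/2$, using the family of all blocks together with $q$. Each cell lies in at most $t=3k\log n$ of these sets. The resulting integer vector has interval sums of absolute value at most $\alpha/2+4t\log n\le\alpha$. Its sum over $q$ is at least $\alpha\Lambda/2-2t\ge\alpha\Lambda/4$. Its positive and negative parts are the two databases. ∎

## 8. Related Work

Hierarchies and wavelets for private range queries appear in [3, 4]. They fit the matrix mechanism [7], and DAWA [1] tunes their scalings to the workload. Cormode et al. [12] study private quadtrees, kd-trees and Hilbert-based trees, and obtain variance $O(N/\epsilon^2)$ for a quadtree. Qardaji et al. [13] explain the limited benefit of a single hierarchy in two dimensions by the size of a query's boundary. The exponent for $k=1$ is this familiar perimeter effect, and our contribution concerns $k\ge2$.

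Lower bounds for unrestricted private mechanisms follow from discrepancy [14], and tight one-dimensional bounds were proved recently [15, 16]. For boxes in fixed dimension such bounds are necessarily polylogarithmic. They cannot show the polynomial cost of using few curves.

The number of pieces into which one curve cuts a query is studied in [17, 18]. The closest earlier tradeoff is in the indexability theory of Hellerstein et al. [11], which relates storage redundancy to access overhead on grids, with a threshold of the same form as Corollary 1. Proposition 1 uses their tilings, and the overlap count in Sec. 6 follows their lower bound method. In that model a query must be covered by stored sets. Our bounds also allow cancellation and statistical inference.

Lemma 3 adapts ideas from data structure lower bounds. Pătraşcu [19, 20] proved lower bounds for two-dimensional range counting by treating many queries at once, and related rectangles to paths in a butterfly graph. Retaining a few memory cells that resolve many queries is the cell sampling technique [21, 22]. In our use, a grid cell plays the role of a query and its $k$ parts play the role of probes. We need both the exact exponent and tolerance for approximate real values, which the partner construction and the sign-pattern count provide. The sums $F_\sigma$ go back to Roth [23].

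We know of no earlier lower bound for private range queries that gives the polynomial dependence on $N$ for several arbitrary orderings or trees.

## 9. Conclusion & Future Work

No fixed number of curves makes interval measurements competitive with multidimensional strategies on large grids. In the plane, $k$ curves give error exponent exactly $1/k$, and curves built from aligned rectangles attain it. In fixed dimension $d$ the exponent has order $k^{-1/(d-1)}$.

Three questions remain. We have not optimized the logarithmic factors, and they dominate at the grid sizes used in [1]. For $d\ge3$ we determine the exponent only up to a factor depending on $d$. Finally, our bound for adaptive or nonlinear Laplace mechanisms uses real-valued databases, and we do not know whether such mechanisms can exploit integrality when $\epsilon$ is a small constant.
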